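# An Optimal Pathwise Mini-batch Method and the Exact Complexity Exponent of the Lasso Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of computing the entire $\ell_1$ regularization path of a strongly convex empirical risk to objective accuracy $\epsilon$. Existing dimension-free guarantees use order $\epsilon^{-1/2}$ regularization parameters, and variance reduced solvers spend at least one pass over the data on each. We show that, for losses with Lipschitz Hessians, the correct exponent is

$$\nu(\kappa)=\Big(2+\frac4\pi\arctan\frac1{\sqrt\kappa}\Big)^{-1}\in\Big(\frac13,\frac12\Big),$$

where $\kappa>1$ bounds the condition number. In every dimension the path can be approximated with $\widetilde O(\epsilon^{-\nu(\kappa)})$ linear segments, and some Lasso problems need that many up to logarithmic factors. We then propose a pathwise mini-batch method that shares its variance reduction among all regularization parameters. For $n$ component functions with fixed smoothness constants, it computes the path in $\widetilde O(1+(n\epsilon)^{-\nu(\kappa)})$ passes over the data. A matching lower bound holds for all randomized algorithms that query partial gradients. The main tool is a sharp inequality, in a fractional Sobolev norm, between a coefficient and its subgradient.

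## 1 Introduction

A sparse estimator is rarely fitted only once. The Lasso [17] and sparse logistic regression have the form

$$\widehat\theta(\lambda)=\operatorname*{argmin}_{\theta\in\mathbb R^d}\mathcal P_\lambda(\theta),\qquad \mathcal P_\lambda(\theta)=\mathcal F(\theta)+\lambda\|\theta\|_1,\qquad \mathcal F=\frac1n\sum_{i=1}^nf_i, \tag{1.1}$$

and a good value of $\lambda$ is not known in advance. The object to be computed is therefore the regularization path $\lambda\mapsto\widehat\theta(\lambda)$.

Homotopy methods [4] follow the Lasso path exactly, one linear segment at a time. The number of segments is polynomial under smoothed analysis [10], but it is $(3^d+1)/2$ in the worst case [11].

Grid methods instead solve (1.1) for finitely many parameters, using warm starts [5]. Mairal and Yu [11] showed that $O(\epsilon^{-1/2})$ grid points suffice for the Lasso. Giesen et al. [6] obtained this order for a general class of problems, with a matching lower bound for piecewise constant paths. Ndiaye et al. [14] extended the upper bound to logistic regression. Faster rates are known when the path has several derivatives [3], but an $\ell_1$ path has kinks where coordinates enter or leave the support. To our knowledge, no dimension-free bound of order $o(\epsilon^{-1/2})$ was known for correlated designs.

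Zhao, Yu, Wang, Arora and Liu [20] combined variance reduction [9, 19] with block coordinate descent and active sets. They compared solvers by the number of partial gradients spent along a warm started sequence of parameters. Their theory concerns a single $\lambda$. Applied on a grid, with $k$ blocks of coordinates, it leads to a cost of order $nk\epsilon^{-1/2}$, because every solve starts with an exact gradient. This leaves open what the whole path really costs.

We determine this cost up to logarithmic factors for every fixed condition number $\kappa>1$. Define

$$\alpha_\kappa=\frac2\pi\arctan\frac1{\sqrt\kappa},\qquad \nu=\nu(\kappa)=\frac1{2+2\alpha_\kappa}. \tag{1.2}$$

Let $\Delta$ bound $\mathcal F(0)-\min\mathcal F$, let $\mu$ be the strong convexity parameter, and let $T$ bound the smoothness of the components. We prove three results.

1. For every $\alpha<\alpha_\kappa$, the path has $1+\alpha$ derivatives in $L^2$. The bound depends neither on the dimension nor on the number of kinks.
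2. The worst-case number of linear segments needed for accuracy $\epsilon$ is $\widetilde\Theta\big((\Delta/\epsilon)^{\nu}\big)$.
3. Once $T\Delta/(n\mu\epsilon)$ exceeds a constant, the worst-case number of partial gradients needed is
$$\widetilde\Theta\Big(nk\Big(\frac{T\Delta}{n\mu\epsilon}\Big)^{\nu}\Big).$$

The upper bounds cover the Lasso and elastic-net logistic regression. The lower bounds already hold for least squares. The third result improves on warm started grids polynomially in both $1/\epsilon$ and $n$.

The analysis is closely related to the theorem of Bourdaud and Meyer [2] that $u\mapsto|u|$ is bounded on $H^s$ for $s<3/2$; see also [13]. We need a version with two thresholds and with the sharp constant, which we have not found in the literature. For a single change of support, it reduces to computing an angle between past and future, as in Helson and Szegő [8]. Gaining smoothness from a bound on the condition number is in the spirit of Meyers [12], and a similar arctangent exponent occurs for planar elliptic equations [16]. Our algorithm uses adaptive bisection [1], multilevel sampling [7], the median trick [15] and the proximal gradient pilot of [20]. Hiding an instance behind a random rotation is standard in oracle lower bounds [18].

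## 2 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbf 1$ for the all-ones vector. The soft thresholding operator at level $t$ is $\mathcal S_t$. The coordinates are partitioned into blocks $\mathcal G_1,\dots,\mathcal G_k$. As in [20], cost is the number of partial gradients $\nabla_{\mathcal G_j}f_i(\theta)$ evaluated. Thus a component gradient costs $k$, and a pass over the data costs $nk$.

**Assumption 2.1.** *Each $f_i$ is twice differentiable, $0\preceq\nabla^2f_i\preceq TI$, and $\nabla^2f_i$ is $M$-Lipschitz in operator norm.*

**Assumption 2.2.** *For some $\mu>0$ and $\kappa>1$, we have $\mu I\preceq\nabla^2\mathcal F\preceq\kappa\mu I$. Moreover, $\mathcal F(0)-\min\mathcal F\le\Delta$.*

Since $\nabla^2f_i\preceq n\nabla^2\mathcal F$, we may assume $\mu\le T\le n\kappa\mu$. Put $\omega=M\sqrt{\Delta/\mu^3}$, which is zero for the Lasso. The letters $C,c$ denote positive constants that depend only on $\kappa$ and $\omega$.

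**Definition 2.3.** *Let $0<\epsilon\le\Delta/2$. An $\epsilon$-path is a map $\widetilde\theta:[\lambda_0,2\lambda_0]\to\mathbb R^d$ such that $\mathcal P_\lambda(\widetilde\theta(\lambda))-\mathcal P_\lambda(\widehat\theta(\lambda))\le\epsilon$ for every $\lambda\in[\lambda_0,2\lambda_0]$.*

For a general range $[\lambda_{\min},\lambda_{\max}]$, our results are applied on each of $\lceil\log_2(\lambda_{\max}/\lambda_{\min})\rceil$ such intervals.

Replacing each $f_i(\theta)$ by $(\mu/\lambda_0^2)f_i(\lambda_0\theta/\mu)$ gives $\mu=\lambda_0=1$. It preserves $\kappa$, $\omega$, $T/\mu$ and $\Delta/\epsilon$. We use this normalization in Section 3, Theorem 4.2 and Appendices B–D. We also write

$$z(\lambda)=-\nabla\mathcal F(\widehat\theta(\lambda))/\lambda\in\partial\|\widehat\theta(\lambda)\|_1 .$$

For $0<\alpha<1/2$ and real scalar or vector functions on $\mathbb R$, define

$$\langle u,v\rangle_\alpha=\iint_{\mathbb R^2}\frac{\langle u(a)-u(b),\,v(a)-v(b)\rangle}{|a-b|^{1+2\alpha}}\,da\,db,\qquad\|u\|_\alpha^2=\langle u,u\rangle_\alpha .$$

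## 3 Method

The usual warm start scheme visits the parameters in decreasing order. The pathwise mini-batch (PMB) method visits them from coarse to fine. At each visited parameter $a$, called a knot, it stores an approximate solution $\theta_a$ and an estimate $v_a$ of $\nabla\mathcal F(\theta_a)$.

For an interval $I=[a,b]$ between two knots, let $\bar\theta(\lambda)$ and $\bar v(\lambda)$ be the linear interpolants of the stored vectors, and put $D_I=M\|\theta_a-\theta_b\|^2$. The method uses the parameters

$$\delta=\frac{\sqrt\epsilon}{3\kappa},\qquad C_1=2+5\kappa\omega,\qquad J=\Big\lceil\log_2\frac{2C_1\sqrt{2\kappa\Delta}}{\delta}\Big\rceil,$$

$$\gamma=\frac{\delta}{16(1+\omega)J},\qquad m=\Big\lceil\kappa\log\frac{4\sqrt\Delta}{\gamma}\Big\rceil,\qquad R=\big\lceil8\log\big(10\cdot2^J(m+1)\big)\big\rceil .$$

### 3.1 Variance Reduction with Two Snapshots

To solve the problem at the midpoint of $I$, we use both endpoints as snapshots. The variance is then governed by a second difference of the path rather than a first difference.

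> **Algorithm 1** Gradient estimate at $\theta$ from the interval $I=[a,b]$. The mini-batch size is set by a computable variance bound. An exact gradient is used only when sampling would cost more.
>
> 1. Set $\sigma^2=2\kappa T\|\theta-\frac12(\theta_a+\theta_b)\|^2+D_I^2$ and $|\mathcal B|=1+\lfloor36\sigma^2/\gamma^2\rfloor$.
> 2. If $|\mathcal B|\ge n$, return $\nabla\mathcal F(\theta)$.
> 3. Draw $R$ independent mini-batches of size $|\mathcal B|$, uniformly with replacement. On each one, average
> $$\xi_i=\nabla f_i(\theta)-\tfrac12\nabla f_i(\theta_a)-\tfrac12\nabla f_i(\theta_b).$$
> 4. Choose an average $\bar\xi$ that is within $2\gamma/3$ of more than half of the averages. If there is none, choose any.
> 5. Return $\frac12(v_a+v_b)+\bar\xi$.

### 3.2 Refinement with a Proximal Gradient Pilot

In [20], a proximal gradient pilot selects the active set. We use a pilot to decide where more knots are needed. Define

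$$\theta^+(\lambda)=\mathcal S_{\lambda/\kappa}\big(\bar\theta(\lambda)-\bar v(\lambda)/\kappa\big),\qquad\rho_I=\max_{\lambda\in I}\|\theta^+(\lambda)-\bar\theta(\lambda)\|+D_I .$$

> **Algorithm 2** Pathwise Mini-batch Method. An interval is accepted when its pilot stays close to the interpolant. Otherwise a knot is added at its midpoint.
>
> 1. For $a\in\{1,2\}$, obtain $\theta_a$ by $m$ exact proximal gradient steps of size $1/\kappa$ from $0$. Set $v_a=\nabla\mathcal F(\theta_a)$.
> 2. Process $[1,2]$, where an interval $I=[a,b]$ is processed as follows.
>    - If $\rho_I\le\delta$ or $|I|=2^{-J}$, output $\widetilde\theta=\theta^+$ on $I$.
>    - Otherwise let $\lambda=(a+b)/2$ and $\theta^{(0)}=\bar\theta(\lambda)$. For $t=0,\dots,m$, obtain $v^{(t)}$ from Algorithm 1 at $\theta^{(t)}$, and set $\theta^{(t+1)}=\mathcal S_{\lambda/\kappa}(\theta^{(t)}-v^{(t)}/\kappa)$. Store $(\theta_\lambda,v_\lambda)=(\theta^{(m)},v^{(m)})$. Process $[a,\lambda]$ and $[\lambda,b]$.

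**Remark 3.1.** *The pilot needs no access to the data. The map $\theta^+-\bar\theta$ is piecewise linear with at most $2d$ breakpoints, so a sweep computes $\rho_I$ in $O(d\log d)$ operations. Once the interval containing $\lambda$ has been located, evaluating $\widetilde\theta(\lambda)$ takes $O(d)$ operations.*

## 4 Theory

The analysis rests on a scalar inequality. Call a continuous function on $\mathbb R$ *piecewise analytic* if it is constant on two outer half-lines, and the remaining interval splits into finitely many closed intervals on each of which it extends analytically to a neighborhood.

**Lemma 4.1.** *Let $X,Z:\mathbb R\to\mathbb R$ be piecewise analytic. Suppose that $|Z|\le1$ everywhere and that $Z=\operatorname{sign}X$ wherever $X\ne0$. Then for $0<\alpha<1/2$,*

$$-\langle X',Z'\rangle_\alpha\le\sin(\pi\alpha)\,\|X'\|_\alpha\|Z'\|_\alpha<\infty .$$

Appendix A contains the proof. A coefficient and its subgradient never move at the same time, so their derivatives are orthogonal in $L^2$. Lemma 4.1 says how much of this orthogonality survives in a stronger norm, however often the coefficient changes sign.

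### 4.1 Regularity of the Path

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold with $\mu=\lambda_0=1$. For $\alpha_\kappa/2\le\alpha<\alpha_\kappa$,*

$$\iint_{[1,2]^2}\frac{\|\widehat\theta'(a)-\widehat\theta'(b)\|^2+\|z'(a)-z'(b)\|^2}{|a-b|^{1+2\alpha}}\,da\,db\le\frac{C\Delta}{(\alpha_\kappa-\alpha)^2}.$$

The proof is in Appendix B, and its idea is short. Put $X=\widehat\theta/\lambda$. Up to a regular term, the optimality condition says that $-z'$ is the Hessian applied to $X'$. A vector and its image under a positive definite matrix of condition number $\kappa$ have cosine at least $2\sqrt\kappa/(1+\kappa)=\sin(\pi\alpha_\kappa)$. Lemma 4.1 bounds the same cosine by $\sin(\pi\alpha)$. For $\alpha<\alpha_\kappa$, both bounds can hold only if the regular term controls $\|X'\|_\alpha$.

**Corollary 4.3.** *Under Assumptions 2.1 and 2.2, there is a piecewise linear $\epsilon$-path with at most $C(\Delta/\epsilon)^\nu\log(\Delta/\epsilon)$ segments.*

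Appendix C derives this from Theorem 4.2.

### 4.2 Complexity of the PMB Method

**Theorem 4.4.** *Suppose that Assumptions 2.1 and 2.2 hold. With probability at least $9/10$, Algorithm 2 returns an $\epsilon$-path, creates at most $C(\Delta/\epsilon)^\nu\log(\Delta/\epsilon)$ knots, and evaluates at most*

$$C\,nk\Big[1+\Big(\frac{T\Delta}{n\mu\epsilon}\Big)^{\nu}\Big]\log^4\frac\Delta\epsilon$$

*partial gradients.*

The proof is in Appendix D. In particular, when $n\ge T\Delta/(\mu\epsilon)$, the whole path costs only a polylogarithmic number of passes.

### 4.3 Lower Bounds

**Theorem 4.5.** *For every $\kappa>1$ there are $c,A_0>0$ such that the following statements hold for all $A\ge A_0$.*

*(a) There is a Lasso problem satisfying Assumption 2.2 for which, with $\epsilon=\Delta/A$, every piecewise linear $\epsilon$-path has at least $cA^\nu/\log A$ segments.*

*(b) Let $n,k,G$ be positive integers such that $G$ divides $n$. There is a distribution over problems with $n$ least squares components and $k$ blocks, satisfying Assumptions 2.1 and 2.2 with $T/\mu=\kappa G$, with the following property. For $\epsilon=G\Delta/(nA)$, every randomized algorithm that evaluates at most*

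$$c\,nk\,A^\nu/\log^2A$$

*partial gradients returns an $\epsilon$-path with probability less than $2/3$.*

In (b) we have $A=T\Delta/(\kappa n\mu\epsilon)$, so the bound matches Theorem 4.4 up to logarithmic factors. The algorithm may choose points, components and blocks adaptively, and may represent its output in any form. The case $n=k=G=1$ gives the gradient complexity $\widetilde\Theta((\Delta/\epsilon)^\nu)$ of the Lasso path.

The hard path is a travelling wave. At each step one coordinate enters the support and another leaves, and a block circulant Gram matrix couples the two families. The proof is in Appendix E.

**Remark 4.6** (Scope). *The exponent is sharp for fixed $\kappa$ and unrestricted dimension. We have not optimized the dependence of $C$ and $c$ on $\kappa$. In (b), each component is the squared loss of a group of samples. Part (a) does not depend on how the samples are grouped.*

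**Remark 4.7** (Active sets). *Suppose that for every $\lambda\in[\lambda_0,2\lambda_0]$ some minimizer is supported in a fixed set $\mathcal A$. Restricting $\mathcal F$ to these coordinates preserves the optimal values. Corollary 4.3 therefore needs the assumptions only for this restriction, and it applies to sparse problems with $d>n$.*

**Remark 4.8** (Lipschitz Hessians). *Without control of $M$, the exponent $1/2$ cannot be improved. In dimension one, take $\mathcal F(\theta)=\frac12(\theta-4)^2+\eta N^{-2}\sin(N\theta)$ for a small fixed $\eta>0$. The difference $\widehat\theta(\lambda)-(4-\lambda)$ alternates between $\pm\eta/N$ on the order of $N$ times. Accuracy a small multiple of $N^{-2}$ therefore needs $\Omega(N)$ segments.*

## 5 Examples

For the Lasso, $f_i(\theta)=\frac12(y_i-x_i^T\theta)^2$. We can take $M=0$, $T=\max_i\|x_i\|^2$ and $\Delta=\|y\|^2/(2n)$. The number $\kappa$ is the condition number of $\widehat\Sigma=\frac1n\sum_ix_ix_i^T$. Some values of the exponent are as follows.

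| $\kappa$ | $\to1$ | $3$ | $3+2\sqrt2$ | $7+4\sqrt3$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\nu(\kappa)$ | $1/3$ | $3/8$ | $2/5$ | $3/7$ | $\frac12-\frac{1+o(1)}{\pi\sqrt\kappa}$ |

In the setting of Remark 4.7, suppose that the design has restricted isometry constant $\eta\in(0,1)$ at order $|\mathcal A|$. The segment bound then holds with exponent $(2+\frac2\pi\arccos\eta)^{-1}$.

For elastic-net logistic regression with a fixed ridge weight $\lambda_2$, we have $f_i(\theta)=\log(1+e^{-y_ix_i^T\theta})+\frac{\lambda_2}2\|\theta\|^2$. The assumptions hold with

$$\mu=\lambda_2,\qquad\kappa=1+\frac{\|\widehat\Sigma\|}{4\lambda_2},\qquad T=\lambda_2+\frac14\max_i\|x_i\|^2,\qquad M=\max_i\|x_i\|^3,\qquad\Delta=\log2 .$$

Thus the upper bounds cover both problems studied in [20].

## A Proof of Lemma 4.1

*Proof.* Put $\varphi=\pi\alpha$. Split the motion of $X$ into its outward and inward parts, and rescale $Z'$ by an arbitrary $\eta>0$:

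$$p=X'\,1_{\{XX'>0\}},\qquad q=X'\,1_{\{XX'<0\}},\qquad g=\eta Z' .$$

Then $X'=p+q$ almost everywhere. The three functions have bounded variation, and they are supported on finite unions of bounded intervals with pairwise disjoint interiors. Their Fourier transforms $\hat u(\xi)=(2\pi)^{-1/2}\int u(t)e^{-i\xi t}dt$ are therefore $O((1+|\xi|)^{-1})$.

**Two forms.** By Plancherel's theorem, $\langle u,v\rangle_\alpha=c_\alpha\int|\xi|^{2\alpha}\hat u\overline{\hat v}\,d\xi$ with $c_\alpha>0$. This is finite for our functions, since $2\alpha<1$. Define

$$Q(u,v)=2c_\alpha\int_0^\infty\xi^{2\alpha}\hat u\overline{\hat v}\,d\xi,\qquad B(u,v)=\operatorname{Re}\big(e^{i\varphi}Q(u,v)\big).$$

The form $Q$ is Hermitian and positive semidefinite on complex functions. For real $u,v$,

$$\operatorname{Re}Q(u,v)=\langle u,v\rangle_\alpha,\qquad B(u,v)=c_\alpha\int_{\mathbb R}(i\xi)^{2\alpha}\hat u\overline{\hat v}\,d\xi .$$

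Let $K(h)=h^{-1-2\alpha}$. We have

$$(i\xi)^{2\alpha}=\frac{2\alpha}{\Gamma(1-2\alpha)}\int_0^\infty(1-e^{-i\xi h})K(h)\,dh .$$

If $u,v$ are two different members of $\{p,q,g\}$, then $uv=0$ almost everywhere. Fubini's and Plancherel's theorems give

$$B(u,v)=-c_\alpha'\iint_{a<b}u(a)v(b)K(b-a)\,da\,db,\qquad c_\alpha'>0. \tag{A.1}$$

The integral converges absolutely, because the supports meet in finitely many points and $2\alpha<1$.

**Three signs.** We claim that

$$B(p,g)\ge0,\qquad B(g,q)\ge0,\qquad B(p,q)\ge0. \tag{A.2}$$

Suppose $p(a)\ne0$. Then $Z$ is constant near $a$, and $Z(a)=\operatorname{sign}p(a)$. Integration by parts gives

$$p(a)\int_a^\infty Z'(b)K(b-a)\,db=\int_a^\infty p(a)\big(Z(b)-Z(a)\big)|K'(b-a)|\,db\le0 .$$

Similarly, if $q(b)\ne0$, then $Z(b)=-\operatorname{sign}q(b)$ and

$$q(b)\int_{-\infty}^bZ'(a)K(b-a)\,da=\int_{-\infty}^bq(b)\big(Z(b)-Z(a)\big)|K'(b-a)|\,da\le0 .$$

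With (A.1), these prove the first two signs.

For the third, we use $K(b-a)=\iint_{l<a,\ r>b}K''(r-l)\,dl\,dr$ and $K''>0$. It suffices to show, for all $l<r$, that

$$W:=-\iint_{l<a<b<r}p(a)q(b)\,da\,db\ge0 .$$

If $X$ has no zero in $[l,r]$, then $p(a)q(b)\le0$ throughout, and we are done. Otherwise put $N(b)=-\int_l^bq$. Then $\int_l^bp=X(b)-X(l)+N(b)$, so

$$W=\int_l^r\big(X-X(l)+N\big)N'=\int_l^r(-Xq)-X(l)N(r)+\tfrac12N(r)^2 .$$

The function $-Xq$ is the negative part of $(X^2/2)'$. Since $X$ reaches zero, its integral is at least $X(l)^2/2$. Hence $W\ge\frac12(X(l)-N(r))^2\ge0$, which proves (A.2).

**Completing the square.** Let $\zeta=-ie^{i\varphi}$. Then

$$1-\zeta\sin\varphi=e^{i\varphi}\cos\varphi,\qquad1-\zeta^2=2e^{i\varphi}\cos\varphi .$$

For $u=\zeta p+g+\bar\zeta q$, we have

$$Q(u,u)=\|p\|_\alpha^2+\|g\|_\alpha^2+\|q\|_\alpha^2+2\operatorname{Re}\big[\zeta Q(p,g)+\zeta Q(g,q)+\zeta^2Q(p,q)\big].$$

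Consequently,

$$\begin{aligned}&\sin\varphi\,\big(\|p+q\|_\alpha^2+\|g\|_\alpha^2\big)+2\langle p+q,g\rangle_\alpha\\&\qquad=\sin\varphi\,Q(u,u)+2\cos\varphi\,\big[B(p,g)+B(g,q)\big]+4\sin\varphi\cos\varphi\,B(p,q)\ \ge\ 0 .\end{aligned}$$

Thus $-2\langle X',Z'\rangle_\alpha\le\sin\varphi\,(\eta^{-1}\|X'\|_\alpha^2+\eta\|Z'\|_\alpha^2)$. Taking the infimum over $\eta>0$ finishes the proof. □

## B Proof of Theorem 4.2

*Proof.* **Basic bounds.** Strong convexity gives $\frac12\|\widehat\theta(\lambda)\|^2\le\mathcal P_\lambda(0)-\mathcal P_\lambda(\widehat\theta(\lambda))\le\Delta$. Also $\mathcal F(\widehat\theta(\lambda))\le\mathcal F(0)$, so smoothness gives $\|\nabla\mathcal F(\widehat\theta(\lambda))\|^2\le2\kappa\Delta$. By strong convexity and monotonicity of $\partial\|\cdot\|_1$,

$$\|\widehat\theta(a)-\widehat\theta(b)\|^2\le\langle bz(b)-az(a),\widehat\theta(a)-\widehat\theta(b)\rangle\le(b-a)\langle z(b),\widehat\theta(a)-\widehat\theta(b)\rangle .$$

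Hence, on $[1,2]$,

$$\|\widehat\theta\|\le\sqrt{2\Delta},\qquad\|z\|\le\sqrt{2\kappa\Delta},\qquad\|\widehat\theta(a)-\widehat\theta(b)\|\le\sqrt{2\kappa\Delta}\,|a-b| . \tag{B.1}$$

Put $X(\lambda)=\widehat\theta(\lambda)/\lambda$, $Z(\lambda)=z(\lambda)$ and $H(\lambda)=\nabla^2\mathcal F(\widehat\theta(\lambda))$. Extend all three continuously by constants outside $[1,2]$. By (B.1), $X$ and $Z$ are bounded by $C\sqrt\Delta$ and are $C\sqrt\Delta$-Lipschitz. The matrix $H$ is $\omega\sqrt{2\kappa}$-Lipschitz.

**Analytic losses.** Suppose first that $\mathcal F$ is real analytic. For $s\in\{-1,0,1\}^d$, consider the minimizer of $\mathcal F(\theta)+\lambda s^T\theta$ over vectors supported on the support of $s$. By the implicit function theorem, it is analytic in $\lambda\in\mathbb R$. The optimality conditions for (1.1) with sign pattern $s$ are then finitely many analytic inequalities in $\lambda$. They hold on a finite union of intervals and points in $[1,2]$. Therefore every pair $(X_j,Z_j)$ satisfies the hypotheses of Lemma 4.1.

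Differentiating $\nabla\mathcal F(\lambda X)+\lambda Z=0$ on $[1,2]$ shows that, almost everywhere on $\mathbb R$,

$$Z'=-HX'+r,\qquad r=-1_{[1,2]}\,(HX+Z)/\lambda .$$

Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ refer to the space $L^2(\mathbb R^2,|a-b|^{-1-2\alpha}da\,db;\mathbb R^d)$. Define

$$U=X'(a)-X'(b),\qquad V=Z'(a)-Z'(b),\qquad Y=H(a)U .$$

Then $V=-Y+E$, where $E=r(a)-r(b)-(H(a)-H(b))X'(b)$.

On $[1,2]$, the function $r$ is bounded by $C\sqrt\Delta$ and is $C\sqrt\Delta$-Lipschitz. Its two jumps contribute at most $C\Delta$ to $\|r\|_\alpha^2$, because $\alpha_\kappa/2\le\alpha<\alpha_\kappa<1/2$. The last term of $E$ has norm at most $C\sqrt\Delta\min(1,|a-b|)1_{[1,2]}(b)$. Thus $\|E\|_*\le C\sqrt\Delta$, uniformly in $\alpha$.

Sum Lemma 4.1 over the coordinates and apply the Cauchy–Schwarz inequality. This gives $-\langle U,V\rangle_*\le\sin(\pi\alpha)\|U\|_*\|V\|_*$, with finite norms. Hence

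$$\langle U,Y\rangle_*\le\sin(\pi\alpha)\|U\|_*\|Y\|_*+2\|U\|_*\|E\|_* . \tag{B.2}$$

On the other hand, $(H-I)(\kappa I-H)\succeq0$ yields the Kantorovich inequality

$$\langle U,Y\rangle_*\ge\frac{\kappa\|U\|_*^2+\|Y\|_*^2}{1+\kappa}\ge\frac{2\sqrt\kappa}{1+\kappa}\|U\|_*\|Y\|_*=\sin(\pi\alpha_\kappa)\|U\|_*\|Y\|_* . \tag{B.3}$$

From (B.2) and (B.3),

$$\|U\|_*\le\|Y\|_*\le\frac{2\|E\|_*}{\sin(\pi\alpha_\kappa)-\sin(\pi\alpha)}\le\frac{C\sqrt\Delta}{\alpha_\kappa-\alpha}.$$

A bound of the same form holds for $V=-Y+E$. Finally, $\widehat\theta'=X+\lambda X'$ gives $\|\widehat\theta'(a)-\widehat\theta'(b)\|\le2\|U(a,b)\|+C\sqrt\Delta|a-b|$ on $[1,2]^2$. This proves the theorem for analytic $\mathcal F$.

**General losses.** Convolve $\mathcal F$ with a Gaussian whose variance tends to zero. The result is real analytic and has the same Hessian bounds and the same $M$. For small variance, it satisfies Assumption 2.2 with $2\Delta$ in place of $\Delta$.

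The gradients converge uniformly, so the paths $(\widehat\theta,z)$ converge uniformly. Their derivatives are uniformly bounded, and hence converge weakly in $L^2$. The double integral in the theorem is convex in these derivatives, and it is lower semicontinuous in $L^2$ by Fatou's lemma. It is therefore weakly lower semicontinuous, and the bound passes to the limit. □

## C Proof of Corollary 4.3

For $I=[a,b]\subset[1,2]$, let $\ell_I$ be the linear interpolant of $\widehat\theta$ between $a$ and $b$. Define $e(I)\ge0$ by

$$e(I)^2=\Delta|I|^4+\iint_{I\times I}\big(\|\widehat\theta'(s)-\widehat\theta'(t)\|^2+\|z'(s)-z'(t)\|^2\big)\,ds\,dt .$$

**Lemma C.1.** *For every $\lambda\in I$,*

$$\|\ell_I(\lambda)-\widehat\theta(\lambda)\|\le e(I),\qquad\mathcal P_\lambda(\ell_I(\lambda))-\mathcal P_\lambda(\widehat\theta(\lambda))\le\kappa\,e(I)^2 . \tag{C.1}$$

*Moreover, for every $\eta>0$, the sum over all dyadic subintervals of $[1,2]$ satisfies*

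$$\sum_I\min\{1,e(I)^2/\eta\}\le C\big[1+(\Delta/\eta)^\nu\big]\log(2+\Delta/\eta). \tag{C.2}$$

*Proof.* The slope $\ell_I'$ is the mean of $\widehat\theta'$ on $I$. Hence

$$\|\ell_I(\lambda)-\widehat\theta(\lambda)\|^2\le|I|\int_I\|\widehat\theta'-\ell_I'\|^2=\frac12\iint_{I\times I}\|\widehat\theta'(s)-\widehat\theta'(t)\|^2\le e(I)^2 .$$

By smoothness of $\mathcal F$, the objective gap is at most

$$\frac\kappa2e(I)^2+\lambda\big(\|\ell_I(\lambda)\|_1-\langle z(\lambda),\ell_I(\lambda)\rangle\big).$$

The map $\theta\mapsto\|\theta\|_1-\langle z(\lambda),\theta\rangle$ is convex. The bracket is therefore at most its value at $\widehat\theta(u)$ for some $u\in\{a,b\}$, and that value is

$$\langle z(u)-z(\lambda),\widehat\theta(u)\rangle\le\langle z(u)-z(\lambda),\widehat\theta(u)-\widehat\theta(\lambda)\rangle .$$

Now $z_j'=0$ on $\{\widehat\theta_j\ne0\}$, while $\widehat\theta_j'=0$ almost everywhere on $\{\widehat\theta_j=0\}$. So $\langle z',\widehat\theta'\rangle=0$ almost everywhere. With $I'$ the interval between $u$ and $\lambda$, the right side above equals

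$$-\frac12\iint_{I'\times I'}\langle z'(s)-z'(t),\widehat\theta'(s)-\widehat\theta'(t)\rangle\le\frac14e(I)^2 .$$

Since $\lambda\le2$, this proves (C.1).

For the intervals of length $2^{-j}$, apply Theorem 4.2 with $\alpha=\alpha_\kappa(1-\frac1{j+2})$. Using $1+2\alpha_\kappa=1/\nu-1$, we get

$$\sum_{|I|=2^{-j}}e(I)^2\le\Delta2^{-3j}+C\Delta(j+2)^22^{-j(1+2\alpha)}\le C\Delta(j+2)^22^{j-j/\nu}.$$

Put $A=\Delta/\eta$. By monotonicity we may assume $A\ge2$. Level $j$ contributes at most $\min\{2^j,CA(j+2)^22^{j-j/\nu}\}$ to (C.2). Let $j_0$ be the least integer with $2^{j_0/\nu}\ge A\log^2(2+A)$. Use the first bound for $j\le j_0$ and the second for $j>j_0$. The total is at most $C2^{j_0}\le CA^\nu\log(2+A)$, because $2\nu<1$. □

*Proof of Corollary 4.3.* Starting from $[1,2]$, bisect every interval with $\kappa e(I)^2>\epsilon$. By (C.2) with $\eta=\epsilon/\kappa$, there are at most $C(\Delta/\epsilon)^\nu\log(\Delta/\epsilon)$ bisections. By (C.1), the final chords form an $\epsilon$-path. □

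## D Proof of Theorem 4.4

*Proof.* Put $\beta=J\gamma=\delta/(16(1+\omega))$. Since $\delta\le\sqrt\Delta$, we have $M\beta\le1/16$. We use the following consequence of Taylor's theorem. If $f$ has an $M$-Lipschitz Hessian and $t\in[0,1]$, then

$$\|\nabla f((1-t)\theta_a+t\theta_b)-(1-t)\nabla f(\theta_a)-t\nabla f(\theta_b)\|\le D_I/8 . \tag{D.1}$$

**Sampling errors.** Co-coercivity of the component gradients gives

$$\mathbb E_i\|\nabla f_i(\theta)-\nabla f_i(\theta')\|^2\le T\langle\nabla\mathcal F(\theta)-\nabla\mathcal F(\theta'),\theta-\theta'\rangle\le\kappa T\|\theta-\theta'\|^2 .$$

Together with (D.1), this shows that $\mathbb E_i\|\xi_i\|^2\le\sigma^2$ in Algorithm 1.

Conditionally on the past, each mini-batch average is within $\gamma/3$ of $\mathbb E_i\xi_i$ with probability at least $3/4$, by Chebyshev's inequality. By Hoeffding's inequality, more than half of the averages have this property except with probability $e^{-R/8}$. In that case the selected average satisfies $\|\bar\xi-\mathbb E_i\xi_i\|\le\gamma$.

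There are at most $2^J(m+1)$ calls. With probability at least $9/10$, all of them succeed, and we work on this event.

**Errors at the knots.** The error of a gradient estimate is at most $\gamma$ plus the mean of the errors at the two endpoints. The recursion has depth at most $J$, so every gradient estimate has error at most $\beta$.

The exact proximal gradient map contracts by the factor $1-1/\kappa$. The inner iterates therefore satisfy

$$\|\theta^{(t)}-\widehat\theta(\lambda)\|\le(1-1/\kappa)^t\|\theta^{(0)}-\widehat\theta(\lambda)\|+\beta . \tag{D.2}$$

We claim that every knot satisfies $\|\theta_a-\widehat\theta(a)\|\le2\beta$. This holds at $1$ and $2$, by (B.1) and the choice of $m$. If it holds at the endpoints of $I$, the initial error at the midpoint is at most $2\beta+2\sqrt{2\Delta}\le4\sqrt\Delta$. By (D.2), the final error is then at most $\gamma+\beta\le2\beta$.

**The test.** For every processed interval and every $\lambda\in I$, the bounds (C.1), (D.1) and (B.1) give

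$$\|\bar\theta(\lambda)-\widehat\theta(\lambda)\|\le e(I)+2\beta,\qquad\|\bar v(\lambda)-\nabla\mathcal F(\bar\theta(\lambda))\|\le\beta+D_I/8, \tag{D.3}$$

$$D_I\le M(4\kappa\Delta|I|^2+32\beta^2)\le4\kappa\omega\,e(I)+2\beta . \tag{D.4}$$

Comparing both $\theta^+$ and $\bar\theta$ with $\widehat\theta$, we obtain

$$\rho_I\le2e(I)+5\beta+\tfrac98D_I\le C_1e(I)+\delta/2 . \tag{D.5}$$

These estimates use only that $e(I)$ dominates $\max_I\|\ell_I-\widehat\theta\|$ and $\sqrt\Delta|I|^2$. By (B.1), they remain true with $\sqrt{2\kappa\Delta}|I|$ in place of $e(I)$. The choice of $J$ then gives $\rho_I\le\delta$ whenever $|I|=2^{-J}$. Thus every accepted interval has $\rho_I\le\delta$.

**Accuracy.** By the definition of the pilot, the vector $\nabla\mathcal F(\theta^+)-\bar v+\kappa(\bar\theta-\theta^+)$ belongs to $\partial\mathcal P_\lambda(\theta^+)$. On an accepted interval, (D.3) bounds its norm by

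$$2\kappa\|\theta^+-\bar\theta\|+\beta+D_I/8\le3\kappa\delta=\sqrt\epsilon .$$

By strong convexity, the objective gap is at most $\epsilon/2$.

**Cost.** By (D.5), every interval that is split has $e(I)\ge\delta/(2C_1)$. The bound on the number of knots follows from (C.2).

On such an interval, (D.2)–(D.4) give $\|\theta^{(t)}-\theta^{(0)}\|\le2e(I)+5\beta\le Ce(I)$ and $D_I\le Ce(I)$. Since $T\ge1$ and $e(I)\ge c\gamma$, every mini-batch size is at most $CTe(I)^2/\gamma^2$. The number of component gradients is therefore at most

$$2(m+1)n+C(m+1)Rn\sum_I\min\Big\{1,\frac{Te(I)^2}{n\gamma^2}\Big\}.$$

Apply (C.2) with $\eta=n\gamma^2/T$, so that $\Delta/\eta\le CJ^2T\Delta/(n\epsilon)$. Since $T\le n\kappa$, each of $m$, $R$, $J^{2\nu}$ and $\log(2+\Delta/\eta)$ is at most $C\log(\Delta/\epsilon)$. Multiplying by $k$ gives the stated bound. □

## E Proof of Theorem 4.5

We first build a rough solution curve of a complementarity problem. We then turn it into a Lasso path and attach hidden coordinates to it.

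**Lemma E.1.** *Let $0<\alpha<1/2$, let $N\ge4$ be an integer, and put $S=5N^{1/2+\alpha}$. There are a real symmetric matrix $H_0$ with spectrum in $[\tan\frac{\pi\alpha}2,\cot\frac{\pi\alpha}2]$ and maps $x,w:[0,N]\to[0,S]^{6N}$ with the following properties.*

*(i) We have $x_j(t)w_j(t)=0$ for all $j,t$, and $w-H_0x$ is an affine function of $t$.*

*(ii) The second differences $\psi_t=x(t+1)-2x(t)+x(t-1)$, $t=1,\dots,N-1$, have norm at least $1$.*

*(iii) Every subspace $V$ of dimension at most $N/8$ satisfies $\sum_{t=0}^N\operatorname{dist}(x(t),V)^2\ge N/256$.*

*Proof.* Let $s=1/2-\alpha$ and write $(1-\zeta)^s=1-\sum_{l\ge1}a_l\zeta^l$. The coefficients satisfy

$$0<a_l=\frac sl\prod_{i<l}\Big(1-\frac si\Big)\le s\,l^{-1-s},\qquad0<1-\sum_{i\le l}a_i=\prod_{i\le l}\Big(1-\frac si\Big)\le(l+1)^{-s}.$$

Let $\phi(\zeta)=\sum_l\phi_l\zeta^l$ be the Fejér mean of this series. Thus $\phi_0=1$, $\phi_l=-(1-l/N)a_l$ for $1\le l<N$, and $\phi_l=0$ for all other integers $l$.

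We have $\sum_{l\ge1}|\phi_l|<1$, so $\phi$ has no zero on the unit circle. There, $(1-\zeta)^s$ lies in the convex sector $|\arg|\le\pi s/2$. The Fejér kernel is nonnegative, so

$$|\arg\phi(\zeta)|\le\frac\pi4-\frac{\pi\alpha}2\qquad\text{for }|\zeta|=1. \tag{E.1}$$

Define $h(t)=\sum_l\phi_l(t-l)_+$, which vanishes for $t\le0$. For $0\le l<N$, its slope on $(l,l+1)$ is positive and at most

$$(l+1)^{-s}+\frac1N\sum_{i<N}ia_i\le(l+1)^{-s}+N^{-s}.$$

The slope is constant after $N-1$. Summing the slopes gives $0\le h(t)\le5N^{1-s}=S$ for $t\le2N$.

Let $j$ range over $\{-N+1,\dots,2N\}$, and set

$$x(t)=\big((h(t-j))_j,\ (h(j-t))_j\big),\qquad w(t)=\big((h(j-t))_j,\ (h(t-j))_j\big).$$

These maps are complementary, and they are linear between consecutive integers. For $t=1,\dots,N-1$ we have $\psi_t=((\phi_{t-j})_j,(\phi_{j-t})_j)$. The second difference of $w$ is the same vector with its two halves exchanged.

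Identify the index set with $\mathbb Z_{3N}$, and use the transform $v\mapsto\sum_jv_j\zeta^{-j}$ for $\zeta^{3N}=1$. The supports of $(\phi_{t-j})_j$ and $(\phi_{j-t})_j$ lie inside the index set, so $\psi_t$ transforms to $\zeta^{-t}(\phi(\zeta),\overline{\phi(\zeta)})$. Let $H_0$ be the block circulant matrix with symbol

$$\frac1{\cos2\chi}\begin{pmatrix}1&-i\sin2\chi\\ i\sin2\chi&1\end{pmatrix},\qquad\chi=\arg\phi(\zeta).$$

The symbol is Hermitian, and it is conjugated when $\zeta$ is conjugated. Hence $H_0$ is real and symmetric. The eigenvalues are $\tan(\pi/4\pm\chi)$, which lie in the required interval by (E.1).

The symbol maps $(e^{i\chi},e^{-i\chi})$ to $(e^{-i\chi},e^{i\chi})$. Hence all second differences of $w-H_0x$ vanish, which proves (i). Part (ii) follows from $\phi_0=1$.

The matrix with columns $\psi_t$ contains the square submatrix $(\phi_{t-j})_{1\le j,t<N}$. This submatrix has determinant $1$ and norm at most $2$, so at least half of its singular values are at least $1/2$. By the Eckart–Young theorem,

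$$16\sum_{t=0}^N\operatorname{dist}(x(t),V)^2\ge\sum_{t=1}^{N-1}\operatorname{dist}(\psi_t,V)^2\ge\frac14\Big(\frac{N-1}2-\frac N8\Big)\ge\frac N{16}.$$

This is (iii). □

From now on, $\mu=\kappa^{-1/2}$, the parameter range is $[1,2]$, and $\lambda_t=1+t/N$.

**Lemma E.2.** *Let $n_0\ge1$, and let $N$ be sufficiently large in terms of $\kappa$. There are random quadratics $f_1,\dots,f_{n_0}$, with Hessian spectra in $[\kappa^{-1/2},\kappa^{1/2}]$ and average $\mathcal F$, and a number $\Delta_0\ge\mathcal F(0)-\min\mathcal F$, with the following property. For every deterministic algorithm making at most $n_0N/16$ component gradient queries, its output satisfies, with probability at least $0.45$,*

$$\frac1{N+1}\sum_{t=0}^N\|\widetilde\theta(\lambda_t)-\widehat\theta(\lambda_t)\|^2\ge\frac{c\,\Delta_0}{n_0N^{1/\nu}\log^4N}. \tag{E.2}$$

*Proof.* **Construction.** Put $\tau=1/(3\log N)$, and apply Lemma E.1 with $\alpha=\alpha_\kappa+3\tau$. Then $NS^2\le CN^{1/\nu}$. The spectrum of $H_0$ and the number $1$ lie in $[\kappa^{-1/2}+3\tau,\kappa^{1/2}-3\tau]$. By part (i),

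$$w(t)/S=H_0x(t)/S+c_0+\lambda_tc_1$$

for some vectors $c_0,c_1$. Evaluating at $t=0$ and $t=N$ shows that $\|c_0\|^2\le C_2N$ and $\|c_1-\mathbf 1\|^2\le C_2N$, where $C_2\ge6$ depends only on $\kappa$.

Set $r=(n_0N)^2$, $d_0=\lceil C_2rN/\tau^2\rceil$ and $b=\sqrt r(c_1-\mathbf 1)$. The variable is $\theta=(u^1,\dots,u^r,y)$, with $u^l\in\mathbb R^{6N}$ and $y\in\mathbb R^{d_0}$. Write $\bar u=r^{-1/2}\sum_lu^l$.

Let $W=[W_1,\dots,W_{n_0}]$ be a uniformly random linear isometry from $(\mathbb R^{6N})^{n_0}$ into $\mathbf 1^\perp\subset\mathbb R^{d_0}$. Put $K_i=\mathbf 1b^T/d_0+\tau W_i$, and define

$$f_i(\theta)=\sum_{l=1}^r\Big(\frac12(u^l)^TH_0u^l+c_0^Tu^l\Big)+\frac12\|y-3\cdot\mathbf 1-K_i\bar u\|^2-\frac{\tau^2}2\Big(1-\frac1{n_0}\Big)\|\bar u\|^2 .$$

Since $\|b\|^2\le\tau^2d_0$, we have $\|K_i\|\le2\tau$. So $\nabla^2f_i$ differs from $\operatorname{diag}(H_0,\dots,H_0,I)$ by at most $2\tau+5\tau^2\le3\tau$ in norm, and it has the required spectrum.

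Let $\bar W$ and $\bar K$ be the averages of the $W_i$ and the $K_i$. Since $\bar W^T\bar W=I/n_0$, averaging cancels the last term of $f_i$:

$$\mathcal F(\theta)=\sum_{l=1}^r\Big(\frac12(u^l)^TH_0u^l+c_0^Tu^l\Big)+\frac12\|y-3\cdot\mathbf 1-\bar K\bar u\|^2 .$$

We have $\mathcal F(0)=9d_0/2$ and $\min\mathcal F\ge-CrN$. We may therefore take $\Delta_0=CrN/\tau^2$.

**The path.** Put $\bar u_t=\sqrt r\,x(t)/S$, and consider the candidate

$$u^l=x(t)/S\quad(1\le l\le r),\qquad y=y_t:=(3-\lambda_t)\mathbf 1+\bar K\bar u_t . \tag{E.3}$$

Since $\bar K^T\mathbf 1=b$, at this point

$$\nabla_y\mathcal F=-\lambda_t\mathbf 1,\qquad\nabla_{u^l}\mathcal F=w(t)/S-\lambda_t\mathbf 1 .$$

The entries of $w(t)/S$ lie in $[0,1]$ and vanish where $x(t)$ is positive. So (E.3) equals $\widehat\theta(\lambda_t)$ provided that $y_t\ge0$. For this it suffices that $\|\bar K\bar u_t\|_\infty\le1$.

We have $\|\bar u_t\|^2\le6rN\le\tau^2d_0$, and hence $|b^T\bar u_t|/d_0\le\tau^2\le1/2$. The vector $\tau\bar W\bar u_t$ is uniform on a sphere in $\mathbf 1^\perp$ of squared radius at most $\tau^4d_0/n_0$. By concentration on the sphere, a given coordinate exceeds $1/2$ in absolute value with probability at most $2\exp(-n_0/(16\tau^4))$. Take a union bound over the $d_0(N+1)$ coordinates and times. For large $N$, uniformly in $n_0$, it shows that with probability at least $0.99$ the candidate (E.3) is optimal for all $t=0,\dots,N$.

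**What queries reveal.** Since $W_i^TW_i=I$ and $W_i^T\mathbf 1=0$, the gradient $\nabla f_i(\theta)$ is determined by a forward product $W_i\bar u$ and a backward product $W^Ty$. We give both to the algorithm. In the backward product we may assume $y\in\mathbf 1^\perp$, and all orthogonal complements of $Y$ below are taken in $\mathbf 1^\perp$.

At any time, let $Y$ be the span of all forward answers and all backward query vectors. Given the transcript, the law of $W$ is invariant under $W\mapsto OW$ for every orthogonal map $O$ of $\mathbf 1^\perp$ that fixes $Y$ pointwise. This follows by induction on the number of products. A backward answer is unchanged by the maps that also fix its query vector. A forward answer is equivariant, so conditioning on it preserves invariance under its stabilizer.

For each backward query not already in $Y$, orthogonalize it against the current $Y$ and normalize it. Let $\Xi$ be the matrix with these orthonormal columns. By the invariance, each new column $\xi$ satisfies, conditionally on the past,

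$$\mathbb E\|W^T\xi\|^2\le\frac{\|W\|_F^2}{\dim Y^\perp}\le\frac{12Nn_0}{d_0}.$$

Thus $\mathbb E\|W^T\Xi\|_F^2\le1/N$. The event $\Omega=\{\|W^T\Xi\|\le1/3\}$ therefore has probability at least $1-9/N$.

At termination, let $V_i$ be the span of the forward queries to $W_i$, and let $V=\bigoplus_iV_i$. Then $Y=WV+\operatorname{range}\Xi$. On $\Omega$, a unit vector $Wv'+\Xi a$ of $Y$, with $v'\in V$, satisfies

$$1\ge\|v'\|^2+\|a\|^2-\tfrac23\|v'\|\|a\|\ge\tfrac89\|a\|^2 .$$

For $v\perp V$, its inner product with $Wv$ is thus at most $\|a\|\|v\|/3\le\|v\|/\sqrt8$. Since $WV\subset Y$, it follows that

$$\|P_{Y^\perp}Wv\|^2\ge\tfrac78\operatorname{dist}(v,V)^2\qquad\text{for all }v .$$

At least half of the spaces $V_i$ have dimension at most $N/8$. Apply the last inequality to $v=(\bar u_t,\dots,\bar u_t)/n_0$, and use Lemma E.1(iii). On $\Omega$ we obtain

$$\tau^2\sum_{t=0}^N\|P_{Y^\perp}\bar W\bar u_t\|^2\ge\frac{c\,\tau^2rN}{n_0S^2}=:L .$$

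**Reflection.** Replace $W$ by $(2P_Y-I)W$. This preserves the joint law of $W$ and the transcript, and it leaves the output unchanged. It moves $y_t$ by $-2\tau P_{Y^\perp}\bar W\bar u_t$.

Let $\widetilde y_t$ be the $y$-part of $\widetilde\theta(\lambda_t)$. On $\Omega$, the parallelogram law shows that $\sum_t\|\widetilde y_t-y_t\|^2\ge L$ for at least one of the two instances. This inequality therefore has probability at least $\frac12(1-9/N)$.

Subtracting the probability $0.01$ that (E.3) is not optimal leaves at least $0.45$. Finally, $\Delta_0=CrN/\tau^2$ and $NS^2\le CN^{1/\nu}$ show that $L/(N+1)$ is at least the right side of (E.2). □

*Proof of Theorem 4.5(a).* Take $n_0=1$ and any $W$ for which (E.3) is optimal for all $t=0,\dots,N$. The function $\mathcal F$ is a positive definite quadratic, so it is a least squares loss up to an additive constant.

A piecewise linear path with fewer than $(N-1)/3$ breakpoints is affine on some interval $[\lambda_{t-1},\lambda_{t+1}]$. By Lemma E.1(ii), the second difference of $\widehat\theta$ at $\lambda_{t-1},\lambda_t,\lambda_{t+1}$ has norm at least $\sqrt r/S$. At one of these points, the distance between the two paths is therefore at least $\sqrt r/(4S)$. The objective gap there is at least

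$$\frac{\mu r}{32S^2}\ge\frac{c\,\Delta_0}{N^{1/\nu}\log^2N}.$$

Choose $N=\lfloor c'A^\nu/\log A\rfloor$ with $c'$ small. Since $1/\nu>2$, the gap exceeds $\Delta_0/A$. □

*Proof of Theorem 4.5(b).* Split the components into $G$ groups of size $n_0=n/G$. For each pair consisting of a group and a block, take an independent copy of the instance in Lemma E.2, with its own variables placed in that block. Call these $Gk$ copies *cells*.

Define each component as $G$ times the sum of its $k$ cell functions. Up to an additive constant, it is a least squares loss. The average $\mathcal F$ is the sum of the cell averages. The assumptions therefore hold with $T/\mu=\kappa G$ and $\Delta=Gk\Delta_0$. Each partial gradient query is one component gradient query to one cell.

Suppose that an algorithm makes at most $nkN/320$ queries. Call a cell *overloaded* if it receives more than $n_0N/16$ queries, and *bad* if (E.2) holds for its variables. At most a fraction $0.05$ of the cells are overloaded.

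Fix one cell, and condition on all other cells and on the random seed. Apply Lemma E.2 to the resulting algorithm, stopped before it overloads that cell. It follows that the cell is bad or overloaded with probability at least $0.45$.

The expected fraction of bad cells is thus at least $0.4$. Hence this fraction is at least $0.05$ with probability at least $0.35$. On that event, sum (E.2) over the bad cells and use strong convexity. At some $\lambda_t$, the objective gap is at least

$$\frac{c\,G\Delta}{nN^{1/\nu}\log^4N}.$$

Choose $N=\lfloor c'A^\nu/\log^2A\rfloor$ with $c'$ small. The gap then exceeds $G\Delta/(nA)=\epsilon$. The algorithm succeeds with probability at most $0.65<2/3$. □
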